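\documentclass[twocolumn]{proc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{Fifty-Three Million Cosets Cover Rubik's Cube\\
up to Symmetry and Inversion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
How many cosets of Kociemba's subgroup does it take to represent every
position of Rubik's Cube? The proof that twenty moves suffice used a
list of 55,882,296 cosets, found by solving a large set cover problem.
We give an explicit rule, verifiable by hand, that selects at most
52,852,244 cosets containing every position up to the 48 symmetries
and inversion. We also prove that no such list has fewer than
30,342,165 cosets. A selection that ignores edge orientation needs at
least 46,189,440 cosets, and at least 53,887,680 if it does not use
inversion either.
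\end{abstract}

\section{Introduction}

The best upper bounds on the diameter of the cube group come from
solving whole cosets of Kociemba's subgroup \cite{koc} at once. This
subgroup singles out one axis, so only 16 of the cube's 48 symmetries
act on its cosets, leaving 138.6 million classes. In his proof that 25
moves suffice, Rokicki \cite{rok25} observed that some of the lost
symmetry can be recovered. A position can be viewed along three axes,
and only one of the three resulting cosets is needed. He eliminated
25.7 million classes in this way. He also remarked that a third can be
eliminated using the middle edges or the corner orientation, and half
using the edge orientation.

The diameter has since been shown to be 20 by Rokicki, Kociemba,
Davidson and Dethridge \cite{rkdd}, so that bound can go no further.
Their proof carried the elimination down to 55,882,296 cosets, which
took about 35 CPU years to solve. We know of no shorter list, and of
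no lower bound on its length beyond simple counting.

In this paper we ask how far the elimination can go. We allow
inversion as well as symmetry, since both preserve distance. Rokicki
uses inverses in his six-axis search for single positions, but not in
his elimination. We make three contributions:
\begin{enumerate}
\item We describe the edges as twelve voters in three polls, and use
this to construct a list of at most 52,852,244 cosets that contains
every position up to symmetry and inversion. Neither the list nor its
verification needs a computer.
\item We show that every such list has at least 30,342,165 cosets.
Counting gives only 23,094,720.
\item We prove larger lower bounds for lists chosen without looking at
edge orientation.
\end{enumerate}

\section{Sets and Covers}

Let $G$ be the cube group, with products read from left to right, and
let $H$ be the subgroup generated by U, D, R2, L2, F2 and B2. As in
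\cite{rok25}, a \emph{set} is a coset $Hp$. It corresponds to a
relabeled cube, which shows where the four middle edges are, which way
the F or B sticker of each of them faces, and which way the U or D
sticker of every other edge and corner faces. The number of sets is
\[
2187\cdot2048\cdot495=2{,}217{,}093{,}120 .
\]

Let $M$ be the group of 48 symmetries, and write $p^m$ for the
conjugate of $p$ by $m\in M$. A \emph{cover} is a list of sets such
that for every position $p$, some $p^m$ or some $(p^{-1})^m$ lies in a
listed set. It is a \emph{three-axis cover} if the inverses are never
needed. A distance bound for all the sets of a cover is a bound on the
diameter, in either the face turn or the quarter turn metric.

\begin{theorem}\label{upper}
There is a cover with at most $52{,}852{,}244$ sets.
\end{theorem}

\begin{theorem}\label{lower}
Every cover has at least $30{,}342{,}165$ sets.
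\end{theorem}

The 16 symmetries that preserve the U--D axis permute the sets. The
\emph{closure} of a list is the family of all images of its sets under
these symmetries. A cover \emph{ignores edge orientation} if
membership in its closure depends only on the corner orientation and
on which four slots hold the middle edges.

\begin{theorem}\label{noflip}
A cover that ignores edge orientation has at least $46{,}189{,}440$
sets. If it is also a three-axis cover, it has at least
$53{,}887{,}680$ sets.
\end{theorem}

\section{Edges as Voters}

Number the axes $1,2,3$ modulo 3, with 3 the U--D axis. A \emph{slot}
is a place for an edge or a corner. \emph{Slice} $d$ consists of the
four edge slots parallel to axis $d$.

The cubie in slot $e$ has been carried from its home by a rotation of
space. This rotation permutes the three axes, and we call the
permutation $\sigma_e$. For an edge slot $e$, let $d(e)$ be its slice.
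The \emph{type} $c(e)=\sigma_e^{-1}(d(e))$ is the home slice of the
cubie in it, and the \emph{sign} is $s(e)=\sgn\sigma_e$. Slice, type
and sign together determine $\sigma_e$. A quarter turn changes the
signs of four cubies, so the product of all twelve signs is $1$.

For each axis $k$, \emph{poll} $k$ is the vector of twelve votes
\[
b_k(e)=\begin{cases}-s(e)&\text{if }c(e)=k,\\
\phantom{-}s(e)&\text{otherwise.}\end{cases}
\]
Each poll has an even number of minus votes. From now on $i,j,k$
denote the three axes in some order. Polls $b_i$ and $b_j$ agree in
exactly four slots, those of type $k$. We call two even vote vectors
\emph{neighbors} if they agree in exactly four slots. There are
$2048\cdot495=1{,}013{,}760$ ordered pairs of neighbors.

The \emph{$k$-view} of a position consists of $b_i$, $b_j$, and the
values $\sigma_e(k)$ at the eight corners.

\begin{lemma}\label{view}
Two positions lie in the same set if and only if they have the same
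$3$-view. Each ordered pair of neighbors $(b_1,b_2)$ belongs to exactly
$2187$ sets.
\end{lemma}

\begin{proof}
At a corner, the relabeled cube shows exactly $\sigma_e(3)$. At an
edge slot it has four possible appearances. Two of them show a middle
edge. Here $b_1=b_2=s$, and flipping the edge changes $s$.

The other two show only $\sigma_e(3)$, and here $b_1=-b_2$. The two
permutations with a given value of $\sigma_e(3)$ differ in both type
and sign, so they give the same $b_1$. Flipping the edge changes both
$\sigma_e(3)$ and $b_1$.

The four appearances thus correspond to the four values of
$(b_1(e),b_2(e))$. The edges of the relabeled cube have $2048\cdot495$
states, so every pair of neighbors occurs.
\end{proof}

The three votes of an edge are never all equal, just as a voter who
ranks three candidates cannot prefer each to the next around a cycle.
Our task is to accept few pairs of polls, while accepting at least one
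pair from every position or its inverse. Accepting the pairs that agree
in one fixed slot would keep exactly a third. That rule is not
symmetric, however, so we will use majorities.

\section{Symmetry and Inversion}

A symmetry $m$ permutes the slots, and acts on the axes by some
permutation $\bar m$. In $p^m$, slot $me$ carries the permutation
$\bar m\sigma_e\bar m^{-1}$. Thus $m$ renames the slots and the polls
without changing any vote.

Suppose a rule for accepting pairs of polls is unaffected by such
renaming. The sets whose pair $(b_1,b_2)$ is accepted then form a
family closed under the 16 symmetries. A position has a conjugate in
this family exactly when one of its three pairs is accepted. In that
case we say that the position is accepted.

The \emph{margin} of poll $k$ is the integer $z_k=\frac14\sum_e b_k(e)$,
and the poll is \emph{tied} if $z_k=0$. Define a $3\times3$ integer
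matrix by
\[
x(d,k)=\tfrac12\sum_{d(e)=d}b_k(e)\;-\;z_k .
\]
Column $k$ is the \emph{profile} of poll $k$. Its entries sum to
$-z_k$, and the poll has $2+z_k+x(d,k)$ plus votes in slice $d$.

\begin{lemma}\label{transpose}
The matrix of $p^{-1}$ is the transpose of the matrix of $p$.
\end{lemma}

\begin{proof}
Writing $[\,\cdot\,]$ for the truth value of a condition, we have
\[
x(d,k)=-\tfrac14\sum_e s(e)(-1)^{[d(e)=d]}(-1)^{[c(e)=k]}.
\]
If $p$ carries an edge from slot $e'$ to slot $e$, then $p^{-1}$
carries one from $e$ to $e'$ by the inverse rotation. This exchanges
slice and type and keeps the sign.
\end{proof}

\section{Our Cover}

If no poll is tied, two of the three margins have the same sign, and we
can accept that pair. Unfortunately 924 of the 2048 possible polls are
tied. We handle them by letting a tied poll point to the partner it is
to be paired with.

The profile of a tied poll is, up to order, of one of four kinds:
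\begin{center}
\begin{tabular}{clrr}
kind&profile&profiles&polls each\\ \hline
$O$&$(0,0,0)$&1&216\\
$V$&$(1,0,-1)$&6&96\\
$W$&$\pm(2,-1,-1)$&6&16\\
$X$&$(2,0,-2)$&6&6
\end{tabular}
\end{center}
For a tied poll $i$, the residue of $x(d+1,i)-x(d,i)$ modulo 3 does not
depend on $d$. We call it the \emph{chirality} $\kappa\in\{-1,0,1\}$.
It is nonzero exactly for kinds $V$ and $X$. The arrow of a tied poll
$i$ is defined as follows.

\begin{itemize}
\item \emph{Kinds $V$ and $X$.} The poll points to $i+\kappa$.
\item \emph{Kind $W$.} Let $d$ be the place of the entry $\pm2$. The
poll points to $d$ if $d\ne i$, and is \emph{undecided} if $d=i$.
\item \emph{Kind $O$.} Each slice $d$ has two plus votes. Put
$t_d=\pm1$ if they lie on a common face perpendicular to axis $d\pm1$,
and $t_d=0$ if they are diagonally opposite. Let $\beta\in\{-1,0,1\}$
be the residue of $t_1+t_2+t_3$ modulo 3, and define the \emph{height}
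$h_i=3t_i+\beta$. The poll points to $i+\sgn h_i$ if $h_i\ne0$, and is
undecided if $h_i=0$.
\end{itemize}

A poll of kind $V$ has a lone minus vote in one slice and a lone plus
vote in another. We color the poll \emph{red} if these two edge slots
touch a common corner, and \emph{blue} otherwise.

We accept the pair of polls $\{i,j\}$ if, for one of the two ways of
naming them $i$ and $j$, one of the following rules applies.

\begin{enumerate}
\item $z_iz_j>0$.
\item Poll $i$ is tied and $z_j\ne0$; moreover, either poll $i$ points
to $j$, or it is undecided and $z_j>0$. We exclude the
\emph{exceptional} pairs, in which poll $i$ has kind $O$ and the
profile of poll $j$ is a permutation of $\pm(1,-1,-1)$.
\item Both polls are tied, and neither points to $k$.
\item Both polls are tied and have the same chirality, poll $i$ points
to $j$, poll $j$ points to $k$, and one of the following holds:
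\begin{enumerate}
\item both have kind $O$, and $|h_i|\ge|h_j|$;
\item both profiles have an entry $\pm2$;
\item both have kind $V$, their profiles differ, and either
$x(i,i)=-x(j,j)\ne0$, or $x(i,i)=x(j,j)$ and the two polls have the
same color.
\end{enumerate}
\end{enumerate}

A symmetry acts on the axes as $d\mapsto ad+a'$ with $a=\pm1$. It
multiplies chiralities and heights by $a$, so it carries arrows to
arrows. It also preserves margins and colors. The rules are therefore
unaffected by renaming. Our list takes one representative from each
symmetry class of accepted sets.

\section{Correctness}

We now show that for every position $p$, either $p$ or $p^{-1}$ is
accepted. Call a position \emph{cyclic} if its three polls are tied
and their arrows form a 3-cycle. In a cyclic position no poll is
undecided and no two polls point to the same axis. Also, no two polls
have opposite nonzero chiralities.

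\begin{lemma}\label{easy}
A position with no exceptional pair is accepted or cyclic.
\end{lemma}

\begin{proof}
Assume Rule 1 does not apply. Then at most one margin is positive and
at most one is negative. If exactly one poll is tied, the other two
margins have opposite signs, and Rule 2 applies.

Suppose exactly two polls $i,j$ are tied. Rule 2 applies if one of
them points to $k$, and Rule 3 applies otherwise.

Suppose all three are tied and Rule 3 applies to no pair. Then every
axis is pointed to by another poll, so the arrows form a 3-cycle.
\end{proof}

\begin{lemma}\label{exception}
If $p$ has an exceptional pair, then $p^{-1}$ is accepted.
\end{lemma}

\begin{proof}
The matrix of $p$ has a zero column, and another column whose entries
are $\pm1$ with both signs present. No row is zero, so by
Lemma~\ref{transpose} the inverse has no exceptional pair.

If $p^{-1}$ were cyclic, all row sums would be zero. The third column
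would then be the negative of the $\pm1$ column. Two of the rows would
be $v$ and $-v$ for a profile $v$ of kind $V$, and these have opposite
nonzero chiralities. So $p^{-1}$ is not cyclic, and Lemma~\ref{easy}
applies.
\end{proof}

It remains to treat the case where $p$ and $p^{-1}$ are both cyclic.
All row and column sums of the matrix of $p$ are then zero. The three
columns add up to the zero vector, so their chiralities add up to zero
modulo 3. Since $1$ and $-1$ do not both occur, the three chiralities
are equal. Every pair of polls of $p$ thus meets the opening
conditions of Rule 4.

Suppose the common chirality is zero. If all columns are zero, then
$|h|$ cannot increase strictly all the way around the cycle, and Rule
4(a) applies. Otherwise at least two columns are nonzero. They have
kind $W$, and Rule 4(b) applies.

Suppose the common chirality is nonzero. There are three cases,
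according to the number of columns of kind $X$.

If there are at least two, Rule 4(b) applies.

If there is exactly one, the columns are $v,v,-2v$ in some order, with
$v$ of kind $V$. Two rows then have kind $W$ with their entries $\pm2$
in the same place. The corresponding polls of $p^{-1}$ cannot point to
two different axes. This is impossible, as $p^{-1}$ is cyclic.

If there is none, the columns are the three cyclic shifts of one
profile of kind $V$. Modulo 3 we have $x(d,k)\equiv\kappa d+\lambda(k)$
for a permutation $\lambda$ of the residues. Every such permutation is
affine, so the diagonal of the matrix is constant or takes all three
values. If it is constant, Rule 4(c) accepts two polls of the same
color. Otherwise Rule 4(c) accepts the polls with diagonal entries $1$
and $-1$.

This proves that our list is a cover.

\section{Counting the Sets}

We count the accepted ordered pairs $(b_1,b_2)$. A neighbor of $b_1$ is
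specified by the four slots where it agrees with $b_1$. If $n$ of these
hold plus votes, then $z_1+z_2=n-2$.

\paragraph{Rule 1.}
Two positive margins force $z_1=z_2=1$ and $n=4$. There are 495 polls
with eight plus votes, each with $\binom84=70$ such neighbors. With
both signs, this gives $2\cdot495\cdot70=69{,}300$ pairs.

\paragraph{Rule 2.}
A tied poll has 135 neighbors with positive margin, 135 with negative
margin, and 225 that are tied. By symmetry, equally many tied polls
point each way, and an undecided poll accepts half of its 270 untied
neighbors. Before the exclusion, we therefore have
$2\cdot924\cdot135=249{,}480$ pairs.

A poll of kind $O$ has eight neighbors with profile $(1,-1,-1)$. To
get one, agree at both plus votes of slice 1, and at one plus and one
minus vote in one of the other two slices. The poll thus has 24
exceptional neighbors of each sign. The exclusion removes
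$2\cdot216\cdot24=10{,}368$ pairs and leaves $239{,}112$.

\paragraph{Tied pairs.}
The number of neighbors with profile $v$ of a poll with profile $u$,
when both are tied, is
\[
\sum_{r,r'}\ \prod_{d=1}^3\binom{2+u_d}{r_d}\binom{2-u_d}{r'_d}.
\]
Here $r_d$ and $r'_d$ count the agreeing plus and minus votes in slice
$d$. The vectors $r$ and $r'$ each have sum 2, and $r-r'=u+v$.
Table~\ref{nbr} gives the nonzero values. All others follow by
permuting coordinates and negating.

\begin{table}[t]\begin{center}\small
\begin{tabular}{llr}
$u$&$v$&each\\ \hline
$(0,0,0)$&$(0,0,0)$&51\\
&any of kind $V$&24\\
&any of kind $W$&4\\
&any of kind $X$&1\\ \hline
$(2,-1,-1)$&$(0,0,0)$&54\\
&$(-1,1,0)$, $(-1,0,1)$&48\\
&$(0,1,-1)$, $(0,-1,1)$&18\\
&$(-1,2,-1)$, $(-1,-1,2)$&12\\
&$(-2,1,1)$&9\\
&$(-2,2,0)$, $(-2,0,2)$&3\\ \hline
$(1,0,-1)$&$(0,0,0)$&54\\
&$(-2,1,1)$, $(-1,-1,2)$&8\\
&$(1,-2,1)$, $(-1,2,-1)$&3\\
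&$(1,0,-1)$&9\\
&$(0,-1,1)$, $(-1,1,0)$&30\\
&$(-2,0,2)$&4\\
&$*\ (-1,0,1)$&34\\
&$*\ (1,-1,0)$, $(0,1,-1)$&18\\
&$*\ (0,-2,2)$, $(-2,2,0)$&3\\ \hline
$(2,0,-2)$&$(0,0,0)$&36\\
&$(-2,1,1)$, $(-1,-1,2)$&8\\
&$(-1,0,1)$&64\\
&$(0,-2,2)$, $(-2,2,0)$&6\\
&$*\ (0,-1,1)$, $(-1,1,0)$&48\\
&$*\ (-2,0,2)$&1
\end{tabular}
\caption{Tied neighbors of a tied poll. Each block totals 225. Stars
mark the lines where $u$ and $v$ have opposite nonzero chiralities.}
\label{nbr}
\end{center}\end{table}

\paragraph{Rule 3.}
We postpone the pairs in which both polls have kind $O$. Call poll 1
or poll 2 \emph{open} if it is tied and does not point to 3. There are
$96+24=120$ open polls of kind $O$ and $32+32=64$ of kind $W$; in each
sum the second term counts the undecided ones.

If both chiralities are nonzero, they must be $1$ for $b_1$ and $-1$
for $b_2$. The starred lines give $288\cdot76+18\cdot97=23{,}634$
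pairs.

A poll of kind $O$ has 75 tied neighbors of each nonzero chirality, and
a poll of kind $W$ has 69. The pairs with exactly one nonzero
chirality thus number $2(120\cdot75+64\cdot69)=26{,}832$.

Kinds $O$ and $W$ together give $2\cdot120\cdot16=3{,}840$ pairs, and
two polls of kind $W$ give $64(9+12)=1{,}344$. The four counts total
$55{,}650$.

\paragraph{Two polls of kind $O$.}
Rules 3 and 4(a) together accept such a pair exactly when $h_1\ge h_2$.
Choose one of the $216\cdot51$ pairs at random, and let $t$ and
$t+\delta$ be its two vectors $(t_1,t_2,t_3)$ modulo 3. Then $t$ is
uniform. Whatever $b_1$ is, three of its 51 neighbors have $\delta=0$,
and each of the twelve vectors $\delta$ with exactly two nonzero
entries arises from four neighbors.

Hence $t_1$, $t_2+\delta_2$ and $\sum_d t_d$ are uniform, independent
of each other, and independent of $\delta$. The sum $\sum_d\delta_d$ is
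symmetric about zero and vanishes with probability $27/51$. So
$h_1=h_2$ with probability $9/51$, and the two strict inequalities are
equally likely. We accept $216\cdot30=6{,}480$ pairs.

\paragraph{Rule 4(b).}
Kind $W$ gives $2\cdot32\cdot12$ pairs and kind $X$ gives $36\cdot12$,
for a total of $1{,}200$.

\paragraph{Rule 4(c).}
There are twelve ordered pairs of different profiles of kind $V$ with
equal chirality. Each arises from $96\cdot30=2{,}880$ pairs of polls.
Two of the twelve have $x(1,1)=-x(2,2)\ne0$, and six have
$x(1,1)=x(2,2)$.

For each of these six, exactly half of the pairs of polls have equal
colors. To see this, take the slice where the profile of $b_2$ is zero,
and apply one random permutation of its slots to both polls. The color
of $b_2$ is unchanged. One lone vote of $b_1$ moves to a uniformly
random slot of that slice, so $b_1$ is red with probability $1/2$. The
rule therefore accepts $5\cdot2{,}880=14{,}400$ pairs.

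\paragraph{The total.}
Adding $69{,}300$, $239{,}112$, $55{,}650$, $6{,}480$, $1{,}200$ and
$14{,}400$ gives $386{,}142$ pairs. By Lemma~\ref{view}, they belong
to $844{,}492{,}554$ sets.

The family of all sets has $138{,}639{,}780$ symmetry classes
\cite{rkdd}. In Burnside's lemma the identity contributes
$138{,}568{,}320$ to this number, so the other fifteen symmetries
contribute $71{,}460$. They can contribute no more for a subfamily.
Our list therefore has at most
\[
\Bigl\lfloor\frac{844{,}492{,}554}{16}\Bigr\rfloor+71{,}460
=52{,}852{,}244
\]
sets, which proves Theorem~\ref{upper}.

\section{The Limits of Inversion}

Now take any cover, and let $f$ be the fraction of all sets that lie in
its closure. The cover has at least $138{,}568{,}320\,f$ sets. Let $U$
be the collection of positions that have a conjugate in a listed set.
Then $U$ is invariant under $M$, and $U\cup U^{-1}=G$.

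We can write $U=U_1\cup U_2\cup U_3$, where $U_k$ uses the symmetries
that take axis $k$ to axis 3. Membership in $U_k$ depends only on the
$k$-view, and holds for a fraction $f$ of the $k$-views. We will find
many positions for which the inverse is of no help, and then choose a
distribution that favors them while keeping each view uniform.

The corner slots form two \emph{tetrads}, each consisting of four
mutually nonadjacent corners. A corner is in its home tetrad exactly
when its $\sigma_e$ is even, since a quarter turn changes both
properties.

Let $K$ be the subgroup of positions in which every $\sigma_e$ is the
identity. It realizes every even permutation of the twenty slots that
preserves each slice and each tetrad. Two positions have the same
$\sigma_e$ in every slot exactly when they lie in the same coset $Kp$.
In particular $KU=U$. Multiplying on the right by an element of $K$
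moves the $\sigma_e$ from slot to slot without changing them.

\begin{lemma}\label{self}
If $p^{-1}\in Kp^mK$ for some $m\in M$, then both $p$ and $p^{-1}$ lie
in $U$.
\end{lemma}

\begin{proof}
Write $p^{-1}=gp^mg'$ with $g,g'\in K$, and put $q=g'p$. Then
$q^{-1}=gp^m$. One of $q$ and $q^{-1}$ lies in $U$, and either
possibility gives $p\in U$. Inverting the hypothesis shows that it also
holds for $p^{-1}$.
\end{proof}

Choose a random position $p$ as follows. First pick nonnegative
integers $a_0,a_1,a_2$ with sum 4, with probability
$\binom4{a_0}\binom4{a_1}\binom4{a_2}/495$. Then pick $p$ uniformly
among the positions in which every corner is in its home tetrad and,
for all $d$ and $c$, slice $d$ holds $a_{d-c}$ edges of type $c$.
Inversion exchanges $a_1$ and $a_2$, so $p^{-1}$ has the same
distribution as $p$.

Each view of $p$ is uniform. Indeed, the slots of type $k$ form a
uniform four-element subset, by the choice of probabilities. Given all
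the types, the signs are uniform over their 2048 possibilities, and
hence so is $b_i$. Independently, the corner orientation is uniform
over its 2187 possibilities. It follows that $\Pr(p\in U)\le3f$, and
likewise for $p^{-1}$. Since $U\cup U^{-1}=G$, we get
\begin{equation}\label{six}
6f\ge1+\Pr(p\in U\cap U^{-1}).
\end{equation}

Let $n(d,c)$ be the number of edges of type $c$ and sign $-1$ in slice
$d$. For each residue $t$ modulo 3, let $E_t$ be the event that
\[
n(d,c)=n(t-c,\,t-d)\quad\text{for all }d,c.
\]

\begin{lemma}\label{event}
If $E_t$ occurs, then $p\in U\cap U^{-1}$.
\end{lemma}

\begin{proof}
Let $m$ be the mirror that exchanges two coordinates and acts on the
axes as $d\mapsto t-d$. It preserves each tetrad. Inversion turns an
edge with slice, type and sign $(d,c,s)$ into one with $(c,d,s)$, while
$m$ turns it into one with $(t-d,t-c,s)$. The map
$(d,c)\mapsto(t-c,t-d)$ preserves $d-c$, so $E_t$ implies the same
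equalities for the edges of sign $+1$. Hence $p^{-1}$ and $p^m$ have the
same multiset of permutations $\sigma_e$ in each slice.

They also have the same multiset in each tetrad. Both operations keep
a corner's permutation in its tetrad, and both invert it, because it is
even.

Some permutation of the slots within slices and tetrads therefore
carries the $\sigma_e$ of $p^m$ to those of $p^{-1}$. A tetrad has four
slots and there are only three even permutations of the axes, so two of
its slots carry the same $\sigma_e$. Exchanging these if necessary
makes the slot permutation even. Thus $p^{-1}\in Kp^mK$, and
Lemma~\ref{self} applies.
\end{proof}

We now find the probability that some $E_t$ occurs, given
$a_0,a_1,a_2$. For each $r$, the three cells $(d,c)$ with $d-c=r$ hold
$a_r$ edges each. The event $E_t$ asks two of these cells to have equal
counts $n$, and leaves the third free. The three free cells hold four
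edges in all, and eight of their sixteen sign patterns have the right
parity. So $E_t$ holds for
\[
P=8\prod_r\binom{2a_r}{a_r}
\]
of the 2048 sign patterns. Two different events $E_t$ occur together
exactly when all three counts are equal for each $r$, and then all
three events occur. This happens for
\[
Q=\sum_{n_0+n_1+n_2\text{ even}}\ \prod_r\binom{a_r}{n_r}^3
\]
patterns. The union of the three events contains $3P-2Q$ patterns.

\begin{table}[t]\begin{center}
\begin{tabular}{crrrr}
$a$&weight&$P$&$Q$&$3P-2Q$\\ \hline
$2,1,1$&288&192&20&536\\
$2,2,0$&108&288&68&728\\
$3,1,0$&96&320&56&848\\
$4,0,0$&3&560&218&1,244
\end{tabular}
\caption{Sign patterns for which the inverse is of no help. The weight
is 495 times the probability that $(a_0,a_1,a_2)$ is an ordering of the
given triple.}\label{circ}
\end{center}\end{table}

The weighted sum of the last column of Table~\ref{circ} is $318{,}132$.
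By \eqref{six},
\[
f\ge\frac16\Bigl(1+\frac{318{,}132}{1{,}013{,}760}\Bigr)
=\frac{221{,}982}{1{,}013{,}760}.
\]
Multiplying by $138{,}568{,}320$ and rounding up proves
Theorem~\ref{lower}.

\section{Ignoring Edge Orientation}

Suppose the cover ignores edge orientation. Flipping edges then does
not affect membership in $U$. Any position drawn as in the last section
can be flipped so that all its signs are $+1$, after which every $E_t$
occurs. So $\Pr(p\in U)=1$ and $f\ge1/3$. This is the first part of
Theorem~\ref{noflip}.

For the second part, assume also that $U=G$, and take $p$ uniform in
$G$. Let $\eta_e=\pm1$ label the two tetrads. Without edge orientation,
the $k$-view is the pair $\xi_k=(S_k,\gamma_k)$, where $S_k$ is the set
of slots of type $k$ and $\gamma_k(e)=\sigma_e(k)$ at the corners.

The axes run around the corners of the two tetrads in opposite senses.
The condition on total twist is therefore
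$\sum_e\eta_e\gamma_k(e)\equiv0\pmod3$, for every $k$. So all three
$\xi_k$ are uniform on the same space $\Omega$. Let
$F_k:\Omega\to\{0,1\}$ be the indicator of $U_k$. The group $M$ acts on
$\Omega$ by renaming slots and axes, and $m$ carries $F_k$ to
$F_{\bar mk}$.

Given $\xi_k$, the next view $\xi_{k+1}$ arises from two independent
choices. The set $S_{k+1}$ is a uniform four-element set disjoint from
$S_k$. At the corners, $\sigma_e(k+1)=\sigma_e(k)+\sgn\sigma_e$, so
\[
\eta\gamma_{k+1}=\eta\gamma_k+\varepsilon,
\]
where $\varepsilon_e$ labels the home tetrad of the cubie in slot $e$.
The vector $\varepsilon$ is uniform among the 70 vectors with four
entries $1$ and four entries $-1$. The transition operator $T$ is thus
the tensor product of two symmetric operators.

The first factor is the random walk on the Kneser graph of four-element
subsets of twelve points. Its eigenvalues are $1$, $-1/2$, $3/14$,
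$-1/14$ and $1/70$. The eigenspace of $1$ consists of the constants,
and that of $-1/2$ is spanned by the functions $[e\in S]-1/3$
\cite{lov}.

The second factor is a random walk on the vectors of sum zero in
$\mathbb Z_3^8$, so the characters diagonalize it. Put
$\omega=\exp(2\pi\sqrt{-1}/3)$. A character whose exponent vector has
$n_r$ entries equal to $r$ has as its eigenvalue $1/70$ times the
coefficient of $y^4$ in
\[
\prod_{r=0}^2(\omega^{-r}+\omega^ry)^{n_r}.
\]
The order of $n_0,n_1,n_2$ does not matter, and the coefficients are:
\begin{center}
\begin{tabular}{cr@{\qquad}cr}
$8,0,0$&$70$&$6,1,1$&$10$\\
$7,1,0$&$-35$&$5,2,1$&$-5$\\
$6,2,0$&$25$&$4,3,1$&$1$\\
$5,3,0$&$-20$&$4,2,2$&$4$\\
$4,4,0$&$19$&$3,3,2$&$-2$
\end{tabular}
\end{center}
The case $8,0,0$ is the constant character, and the case $7,1,0$
consists of the nonconstant characters that depend on a single corner.

It follows that the $-1/2$ eigenspace $L$ of $T$ is spanned by the
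functions $[e\in S]-1/3$ and $[\gamma(e)=d]-1/3$. On the orthogonal
complement of $L$ and the constants, all eigenvalues lie between $-2/7$
and $5/14$.

Consider a nonconstant eigenspace, with eigenvalue $\lambda$, and let
$g_k$ be the projection of $F_k$ onto it. We claim that
\begin{equation}\label{eig}
\lambda\sum_{i<j}\langle g_i,g_j\rangle\ge-\frac27\sum_k\|g_k\|^2 .
\end{equation}
The sum on the left lies between $-\frac12\sum\|g_k\|^2$ and
$\sum\|g_k\|^2$. This proves the claim for every eigenspace but $L$.

On $L$ we use symmetry. Since $L$ is invariant under $M$, the function
$g_k$ is fixed by the 16 symmetries that preserve axis $k$. Averaging
the spanning functions over these symmetries shows that $g_k$ is a
linear combination of
\[
|S\cap\text{slice }k|-\tfrac43
\quad\text{and}\quad
|\gamma^{-1}(k)|-\tfrac83 .
\]
The coefficients are the same for all $k$, because $M$ permutes the
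$g_k$. Hence $g_1+g_2+g_3=0$. The left side of \eqref{eig} is then
$\frac14\sum\|g_k\|^2\ge0$, and the claim holds.

Let $N$ be the number of axes $k$ with $p\in U_k$. Summing \eqref{eig}
over the eigenspaces and adding the constant terms gives
\[
\mathbb E\binom N2=\sum_{i<j}\langle F_i,TF_j\rangle
\ge3f^2-\tfrac67f(1-f).
\]
On the other hand $N\in\{1,2,3\}$, so $\binom N2\le\frac32(N-1)$, and
the expectation is at most $\frac32(3f-1)$. Comparing the two bounds
gives $(18f-7)(f-1)\le0$. Thus $f\ge7/18$, which completes the proof of
Theorem~\ref{noflip}.

\section{Results}

Table~\ref{summary} collects the bounds. Our cover is shorter than the
list of \cite{rkdd} by more than three million sets, or 5.4 percent,
and it is within a factor of 1.75 of the shortest possible cover. It
never looks at the corners. By contrast, Theorem~\ref{noflip} shows that
no three-axis elimination based on the middle edge slots and the corner
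orientation, even taken together, can match it.

\begin{table}[ht]\begin{center}\small
\begin{tabular}{lr}
&sets\\ \hline
All symmetry classes&138,639,780\\
Left by \cite{rok25}&112.9 million\\
Solved in \cite{rkdd}&55,882,296\\
Our cover, using inversion&$\le$ 52,852,244\\ \hline
Any cover&$\ge$ 30,342,165\\
\quad ignoring edge orientation&$\ge$ 46,189,440\\
\qquad and three-axis&$\ge$ 53,887,680
\end{tabular}
\caption{Lengths of known lists, and lower bounds.}\label{summary}
\end{center}\end{table}

We have not determined the minimum length of a cover. Our bounds count
sets, so they do not account for differences in solving time between
sets. They also do not apply to proofs that pass distance bounds from a
set to its neighbors in the set graph.

\section{Acknowledgements}

The elimination problem and the relabeled cube are taken from
\cite{rok25}, and the set cover formulation from \cite{rkdd}. It is
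folklore among cubers that edge orientation can be measured on three
axes and that a coset of $H$ fixes two of the three. The encoding of a
ranking as three votes that are not all equal is the one used by Kalai
\cite{kalai}. Two-colorings and linear orders are the classical ways to
avoid directed triangles; see Brown and Harary \cite{bh}. The eigenvalue
argument follows the pattern of Hoffman's bound, as applied to Kneser
graphs by Lov\'asz \cite{lov}.

\end{document}
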